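\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{claim}{Claim}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Second-Moment Proof that Pre-Training and Context\\ Benefit In-Context Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In-context learning (ICL) is often modeled as Bayesian inference of a latent concept. In this model, Song, Li, Wang, Lu and Hong state that, given enough pre-training and context samples, the in-context prediction agrees with high probability with the prediction of the true concept. Their argument applies the central limit theorem twice to each competing concept. We give a half-page proof under the same assumptions. One random variable controls all concepts and both samples at once, and the only tools are the Cauchy--Schwarz and Markov inequalities. The proof does not need two of the three sample-size conditions. It also supplies an explicit failure probability, which the original statement leaves unspecified and which tends to zero as the samples grow. An example shows that this bound is sharp, and that the theorem would be false if ``high probability'' meant a constant independent of the model.
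\end{abstract}

\section{Introduction}

A pre-trained language model often answers a query better after reading a few solved examples. This is called in-context learning (ICL). One explanation is that the examples, together with the pre-training data, single out the latent concept behind the query. Three lines of work on this explanation are relevant here.

The first line is asymptotic. \citet{xie} divide the posterior predictive distribution by the likelihood of the true concept. Under a distinguishability condition, they show that the other concepts disappear as the context grows. General results on posterior concentration when the data do not come from the fitted model are given by \citet{kv} and \citet{rsm}.

The second line gives finite-sample guarantees for the context. \citet{wies} combine concentration of likelihood ratios with a margin between labels. They assume lower bounds on all token probabilities and all prior weights, so their concept family is finite. \citet{ws} obtain exponential posterior concentration over finitely many task types. In these results the posterior is updated on the prompt alone.

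Finally, \citet[Theorem~1]{song} update the posterior on the pre-training data as well, although those data may come from other concepts. They assume only a label margin, a separation in KL divergence and a variance bound. This is the theorem proved here, and theirs is the only earlier proof of it that we know. That proof treats the two samples separately and applies the central limit theorem to each. Three points are left open. The normal approximation is used at a finite sample size. An estimate for one fixed concept is used inside an integral over all concepts. The likelihood ratio of the query input is omitted.

\medskip
\noindent\textbf{Our Contribution:} A shorter argument settles all three points.

\noindent\textbf{(1)} We prove the theorem with one second-moment computation (Theorem~\ref{thm:main}; the complete proof is Appendix~\ref{app:main}). It uses no limit theorem, union bound, covering argument or exponential moment, and the concept family may be infinite.

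\noindent\textbf{(2)} We make ``with high probability'' explicit. For a fixed model and query, the failure probability is $O(1/(n_1H+n))$, where $n_1H$ and $n$ are the numbers of pre-training and context sequences.

\noindent\textbf{(3)} We show that the probability must depend on the model. The stated sample-size conditions alone do not give the level $0.999$ that appears in the original proof, or any other positive level (Claim~\ref{cl:example}).

\medskip
The ingredients are known. The passage from likelihood ratios to the prediction follows \citet{xie}, \citet{wies} and \citet{song}. The probabilistic step is the multivariate Chebyshev inequality \citep{chen,navarro}, made simultaneous over all directions by Cauchy--Schwarz as in \citet{scheffe}. What we add is the observation that this one step replaces the whole concentration argument. Both steps are proved in full below.

\section{The Framework of Data Generation and Prediction}\label{sec:frame}

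This section recalls the setting of \citet[Sections 2 and 4]{song}.

\subsection{Data and predictor}

\textbf{Concepts.} Let $\cS$ be the set of sequences of length $N$ over a finite vocabulary. Each sequence splits as $s=(x,y)$, an input followed by an output. Each concept $\theta$ in an arbitrary family $\Theta$ defines a distribution $p_\theta$ on $\cS$, measurably in $\theta$, and we write $p_\theta(x)=\sum_y p_\theta(x,y)$. The prior is $\pi$. The query concept $\theta^*$ has distribution $p_*$ and prior mass $\pi_*>0$.

\medskip
\noindent\textbf{Sequences.} There are $H$ pre-training sets $R_1,\dots,R_H$, and $R_h$ consists of $n_1$ draws from $p_{\theta_h}$. The context $s_{1:n}$ consists of $n$ draws from $p_*$. All draws are independent, and $n_1,H,n\ge1$. Put
\[
m=n_1H,\qquad k=m+n,
\]
and list all these sequences as $z_1,\dots,z_k$. The query input is any $x$ with $p_*(x)>0$.

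\medskip
\noindent\textbf{Prediction.} The in-context predictor is the posterior predictive distribution
\begin{equation}\label{eq:pred}
p(y\mid R_{1:H},s_{1:n},x)\ \propto\ \int_\Theta p_\theta(x,y)\prod_{i=1}^k p_\theta(z_i)\,\pi(d\theta).
\end{equation}
We write
\[
\ell_\theta(s)=\log\frac{p_\theta(s)}{p_*(s)},\qquad L(\theta)=\sum_{i=1}^k\ell_\theta(z_i).
\]

\subsection{The assumptions and the statement of Song et al.}

The following are Assumptions 5, 6 and 7 of \citet{song}.

\begin{assumption}[Margin]\label{as:margin}
There are an output $y^*$ and a number $\epsilon>0$ such that $p_*(y^*\mid x)>p_*(y\mid x)+\epsilon/\pi_*$ for all $y\ne y^*$.
\end{assumption}

\begin{assumption}[Separation]\label{as:kl}
There are $c_1,c_2<0$ such that, for all $\theta\neq\theta^*$, the divergences below are finite and
\[
\frac1H\sum_{h=1}^H\bigl[\KL(p_{\theta_h}\|p_*)-\KL(p_{\theta_h}\|p_\theta)\bigr]\le c_1,
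\qquad -\KL(p_*\|p_\theta)\le c_2 .
\]
\end{assumption}

\begin{assumption}[Variance]\label{as:var}
For all $\theta$ and $i$, $\var\ell_\theta(z_i)\le\sigma^2$.
\end{assumption}

Their theorem asserts that, with high probability,
\begin{equation}\label{eq:goal}
\argmax_y\,p(y\mid R_{1:H},s_{1:n},x)=\argmax_y\,p_*(y\mid x),
\end{equation}
provided that
\begin{gather}
m>9\sigma^2/c_1^2,\qquad n>9\sigma^2/c_2^2,\label{eq:side}\\
-(mc_1+nc_2)>\log(1/\epsilon)+3\sigma(\sqrt m+\sqrt n).\label{eq:size}
\end{gather}

\begin{rmk}
Condition \eqref{eq:size} is their $-(n_1Hc_1'+nc_2')>\log(1/\epsilon)$ with $c_1',c_2'$ written out. Their margin also conditions on $s_{1:n}$, which has no effect once $\theta^*$ is given. The separation must exclude $\theta=\theta^*$, where both expressions vanish. Our main bound uses $c_1,c_2$ only through $\E L(\theta)\le mc_1+nc_2$. If they are read as functions of $\theta$, replace $mc_1+nc_2$ in that bound by its supremum over $\theta\ne\theta^*$.
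\end{rmk}

\section{An Example: The Probability Must Depend on the Model}

Before proving the theorem we have to decide what ``high probability'' can mean. One might hope for an absolute constant whenever \eqref{eq:side} and \eqref{eq:size} hold. The following claim rules this out, even when every pre-training task equals the query task.

\begin{claim}\label{cl:example}
Fix any $n_1,H,n\ge1$. There are models of each of the following kinds that satisfy Assumptions~\ref{as:margin}--\ref{as:var}, \eqref{eq:side} and \eqref{eq:size}.
\begin{enumerate}
\item[(a)] For any $0<\delta\le 1/(20k)$ and any integer $1\le d\le 1/\delta-2$: a model with $d+1$ concepts and an empty query input, in which \eqref{eq:goal} fails with probability at least $1-(1-d\delta)^k$.
\item[(b)] A model with two concepts, $\sigma=0$ and a query for which \eqref{eq:goal} fails with probability one.
\end{enumerate}
\end{claim}

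\begin{rmk}
Take $\delta=1/(20k)$ in (a). With $d=1$ the failure probability exceeds $0.048$. With $d=20k-2$ it is at least $1-(10k)^{-k}$. So a correct bound must account for the size of the concept family, and by (b) it must also account for the query. The claim is proved in Appendix~\ref{app:example}. It is not used in the proof of the theorem.
\end{rmk}

\section{General Case: One Second Moment Controls All Concepts}

We measure these two effects by
\[
D=\dim\operatorname{span}\{L(\theta)-\E L(\theta):\theta\ne\theta^*\},
\qquad
\rho=\int_\Theta\frac{p_\theta(x)}{p_*(x)}\,\pi(d\theta).
\]
Both are finite without any further assumption. Each $L(\theta)-\E L(\theta)$ is a linear combination of the centered counts of the sequences $s\in\cS$, and these centered counts sum to zero. Hence, for all sample sizes,
\begin{equation}\label{eq:finite}
D\le\min\{|\Theta|,|\cS|\}-1,\qquad \pi_*\le\rho\le 1/p_*(x).
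\end{equation}
The proof of \citet{song} sets the likelihood ratio of the query input to one, in which case $\rho=1$.

\begin{thm}\label{thm:main}
Suppose Assumptions~\ref{as:margin}--\ref{as:var} hold, and let $\Delta=\log(\epsilon/\rho)-(mc_1+nc_2)$. Whenever $\Delta>0$, the equality \eqref{eq:goal} holds, with a unique maximizer on both sides, with probability at least
\[
1-\frac{D\,\sigma^2(m+n)}{\Delta^2}.
\]
In particular:
\begin{enumerate}
\item[(i)] For every fixed model and query, the failure probability is $O(1/(m+n))$ as $m+n\to\infty$.
\item[(ii)] If $\rho\le1$, then \eqref{eq:size} alone makes the failure probability at most $D/9$. With any $t>0$ in place of the constant $3$ in \eqref{eq:size}, it is at most $D/t^2$.
\end{enumerate}
\end{thm}

\begin{rmk}
The centered log-likelihood ratios of all concepts lie in one ball of a $D$-dimensional space of random variables. A single variable therefore dominates all of them. There is no reason to separate pre-training from context, and so the conditions \eqref{eq:side}, which make each of the two sums negative on its own, disappear. In the regime where the central limit theorem applies, namely a fixed model and growing samples, part (i) exceeds $0.999$ and every other level below one. At finite sample sizes, the failure bound $D\sigma^2(m+n)/\Delta^2$ cannot be multiplied by any constant smaller than one (Appendix~\ref{app:example}).
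\end{rmk}

\begin{rmk}
Appendix~\ref{app:ext} records two supplements. In the topic--class model of \citet{song} with a random query, $\rho$ can be dropped and $D$ is less than the number of topics. Also, the failure probability still tends to zero if the vocabulary is countably infinite.
\end{rmk}

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
The sample space is discrete. Discard the outcomes of probability zero, so that almost sure identities hold everywhere.

\medskip
\noindent\textbf{Step 1: all likelihood ratios are small.} By Assumptions~\ref{as:kl} and~\ref{as:var} and independence, every $\theta\ne\theta^*$ satisfies
\[
\E L(\theta)\le mc_1+nc_2=\log(\epsilon/\rho)-\Delta,\qquad \var L(\theta)\le k\sigma^2 .
\]
Let $e_1,\dots,e_D$ be a basis of the span defining $D$, orthonormal for $\langle U,V\rangle=\E[UV]$. Put $W=\sum_j e_j^2$, so that $\E W=D$. We can write $L(\theta)-\E L(\theta)=\sum_j a_j(\theta)e_j$, where $\sum_j a_j(\theta)^2=\var L(\theta)$. By Cauchy--Schwarz,
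\[
L(\theta)\le\log(\epsilon/\rho)-\Delta+\sqrt{k\sigma^2W}\qquad\text{for all }\theta\neq\theta^*.
\]
By Markov's inequality, $k\sigma^2W\le\Delta^2$ with probability at least $1-Dk\sigma^2/\Delta^2$. On this event, $e^{L(\theta)}\le\epsilon/\rho$ for all $\theta\ne\theta^*$.

\medskip
\noindent\textbf{Step 2: the margin decides.} Divide the right side of \eqref{eq:pred} by $p_*(x)\prod_i p_*(z_i)$, which is positive and does not depend on $y$. The result is
\begin{equation}\label{eq:score}
\pi_*\,p_*(y\mid x)+B(y),\qquad
B(y)=\int_{\theta\ne\theta^*}e^{L(\theta)}\,\frac{p_\theta(x,y)}{p_*(x)}\,\pi(d\theta).
\end{equation}
On the event of Step 1 we have $0\le B(y)\le\epsilon$ for all $y$, because $p_\theta(x,y)\le p_\theta(x)$. By Assumption~\ref{as:margin}, the term $\pi_*p_*(y\mid x)$ is larger at $y^*$ than at any other $y$ by more than $\epsilon$. So $y^*$ is the unique maximizer on both sides of \eqref{eq:goal}.

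\medskip
Part (i) follows from \eqref{eq:finite} and $\Delta\ge k\min\{|c_1|,|c_2|\}+\log(\epsilon/\rho)$. In part (ii), $\Delta>t\sigma(\sqrt m+\sqrt n)\ge t\sigma\sqrt k$.
\end{proof}

\section{Proof of Claim~\ref{cl:example}}\label{app:example}

\begin{proof}
In both parts take $\theta_h=\theta^*$ for all $h$. Note that $k\ge2$. Write $\mathbf 1_s$ for the point mass at $s$.

\medskip
\noindent\textbf{(a)} A sequence is a single output token in $\{0,1,\dots,d\}$, so $\rho=1$. Let $p_*(j)=\delta$ for $1\le j\le d$, and let $p_*(0)=1-d\delta\ge2\delta$. For a small $\eta>0$, the other concepts are
\[
p_j=\eta\,p_*+(1-\eta)\mathbf 1_j,\qquad 1\le j\le d.
\]
Let $\pi_*=\eta^{k-1}$ and divide the remaining prior mass equally. Assumption~\ref{as:margin} holds with $y^*=0$ and $\epsilon=\pi_*\delta/2$.

Put $\tau=\log(1/\eta)$ and let $\eta\to0$. We have $\ell_j(s)=-\tau+b\,\mathbf 1_j(s)$, where $e^b=1+(1-\eta)/(\eta\delta)$ and hence $b=\tau+O(1)$. Assumptions~\ref{as:kl} and~\ref{as:var} hold with
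\[
c_1=c_2=-\tau+\delta b,\qquad \sigma^2=\delta(1-\delta)b^2,
\qquad\text{so that}\qquad \Delta=(1-k\delta)\tau+O(1).
\]
For small $\eta$, condition \eqref{eq:side} holds because $9\sigma^2/c_1^2\to9\delta/(1-\delta)<1$. Condition \eqref{eq:size} holds because $3\sigma(\sqrt m+\sqrt n)\le3\sqrt{2k\delta}\,b$ and $3\sqrt{2k\delta}\le3/\sqrt{10}<0.95\le1-k\delta$.

The score \eqref{eq:score} equals $\pi_*p_*(y)+\sum_j w_jp_j(y)$, where $w_j=(1-\pi_*)e^{L(j)}/d$. Suppose some nonzero token is observed, which has probability $1-(1-d\delta)^k$. Then the largest weight, say $w_j$, satisfies
\[
w_j\ge\frac{(1-\pi_*)\eta^ke^b}{d}\ge\frac{(1-\pi_*)(1-\eta)}{d\delta}\,\pi_* .
\]
The score of $j$ is at least $(1-\eta)w_j$, and the score of $0$ is at most $\pi_*+d\eta w_j$. Since $d\delta<1$, the former is larger for small $\eta$, and \eqref{eq:goal} fails.

\medskip
\noindent\textbf{(b)} Take inputs $u,v$ and outputs $0,1$, and put $\gamma=2^{-k-2}$. Let $p_*(u,0)=1-\gamma$ and $p_*(v,0)=\gamma$. The other concept is $p_\theta=\frac12p_*+\frac12\mathbf 1_{(v,1)}$, and the prior is uniform. Then $\ell_\theta=-\log2$ almost surely, so $c_1=c_2=-\log2$ and $\sigma=0$. For the query $x=v$, all hypotheses hold with $y^*=0$ and $\epsilon=1/3$. Up to a common factor, \eqref{eq:pred} gives weight $2^{-k-1}=2\gamma$ to the output $1$ and weight $\gamma(1+2^{-k-1})<2\gamma$ to the output $0$.
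\end{proof}

\noindent\textbf{Sharpness.} In (a) we have $D\le d$, and $d\sigma^2k/\Delta^2\to dk\delta(1-\delta)/(1-k\delta)^2$ as $\eta\to0$. The ratio of this limit to $1-(1-d\delta)^k$ tends to one as $\delta\to0$. So the constant in the failure bound of Theorem~\ref{thm:main} is optimal, for all sample sizes.

\section{Random Queries and Infinite Vocabularies}\label{app:ext}

Neither result in this appendix is needed for Theorem~\ref{thm:main}.

In the topic--class model of \citet[Section~2.1]{song}, each token has one of $T$ topics. The topics are drawn independently from a law that depends on $\theta$. The classes of the tokens are drawn by a rule that does not involve $\theta$.

\begin{claim}
In this model, let the query input $X$ be a prefix of fixed length of an independent draw from $p_*$. Suppose Assumption~\ref{as:margin} holds for every possible query, and Assumptions~\ref{as:kl} and~\ref{as:var} and condition \eqref{eq:size} hold. Put $D'=\min\{|\Theta|,T\}-1$. Then \eqref{eq:goal} fails with probability at most
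\[
\frac{D'\sigma^2(k+1)}{(\log\epsilon-mc_1-nc_2)^2}\le\frac{D'}9 .
\]
\end{claim}

\begin{proof}
The class probabilities cancel in $\ell_\theta$, so $\ell_\theta(s_1)$ is a sum of $N$ i.i.d.\ terms, one for each token. The variable $\log(p_\theta(X)/p_*(X))$ is a sum of at most $N$ such terms. It therefore has mean at most $0$ and variance at most $\sigma^2$. Add it to $L(\theta)$ and call the result $L'(\theta)$. This is linear in the $T$ topic counts, whose total is fixed, so the centered variables span a space of dimension at most $D'$. Step 1 applied to $L'$ gives $L'(\theta)\le\log\epsilon$ for all $\theta\ne\theta^*$, with the stated failure probability. Then $B(y)\le\int_{\theta\ne\theta^*}e^{L'}d\pi\le\epsilon$, and Step 2 applies. The final inequality follows from \eqref{eq:size} and $k+1\le(\sqrt m+\sqrt n)^2$.
\end{proof}

If $\cS$ is countably infinite, the bound of Theorem~\ref{thm:main} and its proof are unchanged whenever $D<\infty$, for instance when $\Theta$ is finite. A truncation covers the remaining case.

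\begin{claim}\label{cl:countable}
Let $\cS$ be countable and $\Theta$ arbitrary, and suppose Assumptions~\ref{as:margin}--\ref{as:var} hold. With the model, $H$ and the query fixed, the probability of \eqref{eq:goal} tends to one as $k\to\infty$.
\end{claim}

\begin{proof}
The data form $H+1$ groups of i.i.d.\ sequences. Let $q_i$ be the law of $z_i$, and put $K=\max_i\KL(q_i\|p_*)$ and $c=\max\{c_1,c_2\}<0$. For $\theta\ne\theta^*$, the means $\mu_i=\E\ell_\theta(z_i)$ satisfy $\mu_i\le K$ and $\sum_i\mu_i\le kc$.

Fix $\lambda\in(0,1)$. The function $g_i=\log(q_i/(\lambda p_*))$ is $q_i$-integrable because $K<\infty$. So there is a finite set $F\subset\cS$, independent of $k$, with $\E[(1+|g_i(z_i)|)\mathbf 1\{z_i\notin F\}]\le\lambda^2$ for all $i$. Write
\[
L(\theta)=\underbrace{\sum_{z_i\in F}(\ell_\theta(z_i)-\mu_i)}_{A_1}
+\underbrace{\sum_{z_i\in F}\mu_i}_{A_2}
+\underbrace{\sum_{z_i\notin F}g_i(z_i)}_{A_3}
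+\underbrace{\sum_{z_i\notin F}\log\frac{\lambda p_\theta(z_i)}{q_i(z_i)}}_{A_4}.
\]
\begin{enumerate}
\item[(1)] By Cauchy--Schwarz, $\E A_1=-\sum_i\E[(\ell_\theta(z_i)-\mu_i)\mathbf 1\{z_i\notin F\}]\le k\sigma\lambda$. Also, $A_1-\E A_1$ is a linear combination of at most $(H+1)|F|$ centered counts, each of variance at most $k$. The coefficients are bounded uniformly in $\theta$, since $|\ell_\theta(s)-\mu_i|\le\sigma/\sqrt{q_i(s)}$ when $q_i(s)>0$. So with probability $1-o(1)$, $A_1\le k\lambda(\sigma+1)$ for all $\theta\ne\theta^*$.
\item[(2)] By Markov's inequality, outside an event of probability at most $(H+1)\lambda$, every group has at most a fraction $\lambda$ of its members outside $F$. Since $K-\mu_i\ge0$ is constant on each group, we then have
$A_2\le kK-(1-\lambda)\sum_i(K-\mu_i)\le k(\lambda K+(1-\lambda)c)$ for all $\theta\ne\theta^*$.
\item[(3)] The sum $A_3$ does not depend on $\theta$. By Markov's inequality it exceeds $k\lambda$ with probability at most $\lambda$.
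\item[(4)] Independence gives $\E e^{A_4}\le(1+\lambda)^k\le e^{k\lambda}$. By Tonelli's theorem and Markov's inequality, $\int_{\theta\ne\theta^*}e^{A_4}d\pi$ exceeds $e^{k\lambda}/\lambda$ with probability at most $\lambda$.
\end{enumerate}
So with probability at least $1-(H+3)\lambda-o(1)$, every $y$ satisfies
\[
B(y)\le\frac{1}{\lambda\,p_*(x)}\exp\Bigl(k\bigl[(1-\lambda)c+\lambda(K+\sigma+3)\bigr]\Bigr).
\]
For small $\lambda$ the right side tends to zero, so Step 2 applies for large $k$. Let $k\to\infty$ and then $\lambda\to0$.
\end{proof}

\section{Limitation and Future Work}

Like the theorem of \citet{song}, our result concerns the exact Bayesian predictor \eqref{eq:pred} and says nothing about how well a trained Transformer approximates it. When $D$ or $\rho$ is large, the bound becomes informative only at sample sizes beyond \eqref{eq:size}. Claim~\ref{cl:example} shows that this cannot be avoided under the present assumptions. Claim~\ref{cl:countable} gives no rate, and it would be useful to find a simple tail condition that provides one.

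\end{document}
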